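# Symmetry Separates Two-Cycles from Chaos in f-Divergence Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In f-divergence policy optimization, cooperating agents update simultaneously, and each pays a penalty $\omega D_f$ for leaving its current policy. Existing guarantees need a large $\omega$, while practical algorithms use a small one. We ask which divergences keep the iteration orderly for every $\omega$, and we answer this for all smooth $f$ in cooperative matrix games. With two agents and a symmetric divergence, every cycle has period at most two and the entropy is zero. Every asymmetric divergence, however slight its asymmetry, is chaotic in some two-agent game. With three or more agents, every smooth divergence is chaotic in some game. We also show that two-agent total variation policy optimization always reaches a fixed point or a two-cycle in finitely many steps.

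## 1 Introduction

Su & Lu (2025) formulate independent learning in cooperative multi-agent reinforcement learning as a proximal update with an f-divergence penalty. They analyze it through a value function $V^{\pi}_{\rho}$ of two joint policies. The analysis uses a coefficient $\omega$ so large that it almost stops learning, so their implementation replaces it by an adaptive one. This raises a question: **does any choice of $f$ give a guarantee that holds for every $\omega$?**

The literature on large step sizes suggests a negative answer. The KL update is multiplicative weights, which is chaotic even in a $2\times2$ game. Moreover, all smooth f-divergences agree to second order, up to scale, so they share one small-step limit.

However, for two agents and a symmetric divergence, $V^\pi_\rho$ is symmetric in $\pi$ and $\rho$. This makes it a Lyapunov function for every $\omega$. Our main result is that symmetry is also necessary. For smooth $f$ the classification is as follows.

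| | $D_f$ symmetric | $D_f$ asymmetric |
|---|---|---|
| two agents | periods at most two and zero entropy, in every game | chaotic in some game |
| $N\ge3$ agents | chaotic in some game | chaotic in some game |

The difficult entry is the upper right. An asymmetric divergence can be arbitrarily close to a symmetric one, so the proof must amplify an arbitrarily weak asymmetry. We turn it into a slow oscillator, use the oscillator to generate every signal of a given period, and drive a horseshoe with those signals. All of this happens inside one payoff matrix.

## 2 Related Work

**Independent Policy Optimization.** Su & Lu (2025), Cen et al. (2022) and Alatur et al. (2024) study independent updates under a sufficiently strong penalty. ***We place no condition on the coefficient.***

**Chaos in Learning.** Palaiopanos et al. (2017) proved Li–Yorke chaos for exponential weights in a two-agent congestion game. Bielawski et al. (2021) obtained positive entropy for a broad class of steep regularizers. Those are Bregman updates, and among the usual f-divergences they cover only KL. Falniowski & Mertikopoulos (2024) showed that three particular discretizations of the replicator dynamics behave differently in $2\times2$ games. These works analyze interval maps. ***We give a necessary and sufficient condition on the update rule, over games of every size.***

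**Period-Two Theorems.** Parallel updates in symmetric networks lead to cycles of period at most two (Goles & Olivos, 1980; Poljak & Sůra, 1983). Lemma 4.1 is the two-step energy argument of Goles et al. (1985) and Marcus & Westervelt (1989), applied to Su and Lu's value function. Our converse uses classical averaging and the snap-back idea of Marotto (1978). ***The converse is the main contribution.***

## 3 Preliminaries

**Cooperative Matrix Game.** There are $N\ge2$ agents with finite action sets and a common reward $r$. For a product policy $\pi$, let $Q_i^\pi(a_i)=\mathbb E_{\pi^{-i}}[r(a_i,a_{-i})]$. The game is *pairwise* if $r(a)=\sum_{i<j}r_{ij}(a_i,a_j)$. Every two-agent game is pairwise.

**f-Divergence.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $D_f(p\|q)=\sum_aq_af(p_a/q_a)$. Values at $0$ and $\infty$ are limits. A term with $q_a=0$ equals $p_af'(\infty)$, where $0\cdot\infty=0$. We call $f$ *smooth* if it is $C^3$ with $f''>0$ on $(0,\infty)$. We call $D_f$ *symmetric* if $D_f(p\|q)=D_f(q\|p)$ for all $p,q$.

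**Policy Iteration.** All agents simultaneously apply

$$\pi^i_{t+1}=\arg\max_p\ \langle p,Q_i^{\pi_t}\rangle-\omega D_f(p\|\pi_t^i).\tag{1}$$

Ties go to the lexicographically largest maximizer. This defines a Borel map $\pi_{t+1}=T\pi_t$.

**Chaos.** We call $T$ *chaotic* if it has a compact invariant set on which it is continuous, has positive topological entropy, and has periodic orbits of unbounded least period. This implies Li–Yorke chaos (Blanchard et al., 2002).

## 4 A Dichotomy for f-Divergence Policy Iteration

### 4.1 Symmetric Divergences

Define

$$\mathcal V(\pi,\rho)=\sum_i\big[\langle\pi^i,Q_i^\rho\rangle-\omega D_f(\pi^i\|\rho^i)\big].$$

Up to the factor $1/N$, this is the one-step case of Su and Lu's $V^\pi_\rho$. The update (1) maximizes $\mathcal V(\cdot,\pi_t)$.

**Lemma 4.1.** *In a pairwise game with symmetric $D_f$, we have $\mathcal V(\pi,\rho)=\mathcal V(\rho,\pi)$. Hence $\mathcal V(\pi_{t+1},\pi_t)$ is nondecreasing in $t$, for every $\omega>0$.*

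**Theorem 4.2.** *Consider any pairwise game, any symmetric $D_f$ and any $\omega>0$.*

1. *Every $T$-invariant probability measure is concentrated on $\{\pi:T^2\pi=\pi\}$. Thus all cycles have period at most two, and $T$ has zero entropy on every compact invariant set on which it is continuous.*
2. *If $f$ is smooth and $f'(0)=-\infty$, then $\pi_{t+2}-\pi_t\to0$ from every initial policy.*
3. *For total variation, every orbit reaches a fixed point or a two-cycle in finitely many steps.*

Both results are proved in Appendix A.1. Part 2 covers the squared Hellinger, Jensen–Shannon and Jeffreys divergences.

### 4.2 Asymmetric Divergences and Larger Teams

Fix a smooth $f$ and $N\ge2$. By adding a multiple of $x-1$ to $f$ and rescaling $f$ and $r$, we may assume $f'(1)=0$, $f''(1)=1$ and $\omega=1$. On a state variable, a prime denotes its value at the next time.

We work with systems $F_t(z(t),z(t+1))=0$, $t\in\mathbb Z$, where $F_t$ is $C^1$ and $F_{t+n}=F_t$. A family of solutions is *regular* if it stays in a compact part of the domain and its linearizations have uniformly bounded inverses on $\ell^\infty(\mathbb Z)$. A hyperbolic periodic orbit of a map is an example.

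A *horseshoe of length $n$* is a regular family $(z^s)_{s\in\{0,1\}^{\mathbb Z}}$ such that:

- each $z^s(t)$ is continuous in $s$;
- shifting $s$ by one place shifts $z^s$ by $n$ steps;
- for some $\eta>0$, $\max_{0\le t<n}|z^s(t)-z^{\tilde s}(t)|\ge\eta$ whenever $s_0\ne\tilde s_0$.

A *circuit* is a finite system

$$\mathcal L_{j,t}(z_j,z_j')=c_j(t)+\sum_kW_{jk}z_k.\tag{2}$$

Here $c(t)$ has period two, and $W$ is block lower triangular with symmetric diagonal blocks. If $N=2$, then $W$ is constant. If $N\ge3$, it may depend on the parity of $t$. Each node $j$ is of one of three kinds.

- A *nonlinear* node has $\mathcal L=f'(z'/z)$, with $z,z'>0$.
- A *free* node has $\mathcal L=0$.
- A *linear* node has $\mathcal L=H_tz'-C_tz$. Its coefficients come from a positive sequence $a_t$ of period two, called its profile:

$$H_t=\frac{f''(a_{t+1}/a_t)}{a_t},\qquad C_t=\frac{a_{t+1}}{a_t}H_t.$$

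Circuits describe what rarely played actions can do while two main actions alternate.

**Proposition 4.3.** *If some circuit has a horseshoe of even length, then $T$ is chaotic in some $N$-agent cooperative matrix game.*

See Appendix A.2. Asymmetry enters only through the next lemma, which is proved in Appendix A.3.

**Lemma 4.4.** *If $D_f$ is asymmetric, there are finitely many linear nodes whose summed coefficients satisfy*

$$(C_0-C_1)^2(H_0+H_1)^2>4H_0H_1(H_0-H_1)^2.\tag{3}$$

Inequality (3) allows an undamped oscillation of long period. Call a sequence an *$n$-signal* if it is a fixed affine function of a regular $n$-periodic solution of some circuit.

**Proposition 4.5.** *Suppose that $D_f$ is asymmetric or $N\ge3$. For all sufficiently large even $n$, every real $n$-periodic sequence is an $n$-signal.*

**Lemma 4.6.** *For every smooth $f$, there are a constant symmetric matrix $W$ and a periodic forcing $c(t)$ such that the system $f'(z_j'/z_j)=c_j(t)+(Wz)_j$ has a horseshoe.*

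These are proved in Appendices A.4 and A.5. Together they give the main result.

**Theorem 4.7.** *Let $f$ be smooth, $\omega>0$ and $N\ge2$. The iteration (1) is chaotic in some $N$-agent cooperative matrix game if and only if $D_f$ is asymmetric or $N\ge3$.*

*Proof.* Necessity is Theorem 4.2. For sufficiency, take the horseshoe of Lemma 4.6. Repeating each symbol makes its length $n$ even and as large as we wish. By Proposition 4.5, each component of the forcing is an $n$-signal. Append the forced system, as a last block, to circuits that generate these signals. The linearization is block triangular, so the combined circuit has a horseshoe. Now apply Proposition 4.3. ∎

**Remark.** Among the $\alpha$-divergences, given by $f''(x)=x^{\alpha-2}$, only squared Hellinger is free of two-agent chaos. Among mixtures of forward and reverse KL, only the equal mixture is. Maximizers are unique along our chaotic orbits, so the chaos does not depend on tie-breaking.

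## 5 Verification in Matrix Games

Two hand calculations show that part 3 of Theorem 4.2 is sharp.

**Two agents.** Give each agent two actions, with reward $-1$ if the actions agree and $1$ otherwise. Use total variation with $\omega=1$, and start both agents at probability $0.9$ on the first action. The action values are $-0.8$ and $0.8$. Their gap exceeds $\omega$, so the probabilities run through $0.9,0,1,0,1,\dots$. The return falls from $-0.64$ to $-1$, while $\mathcal V(\pi_{t+1},\pi_t)$ rises from $-0.2$ to $0$.

With $\gamma=0$, this $\omega$ is the coefficient prescribed in Theorem 4.6 of the review version of Su & Lu (2025). That theorem's claims of monotonicity and policy convergence therefore fail as stated. Its proof charges $\omega\sum_iD_{\rm TV}$ against the average of the agents' values, whereas the update accounts for only $1/N$ of this charge.

**Three agents.** Let the actions be $\mathbb Z_n$ with $n\ge3$. Give reward $1$ to the permutations of $(k,k,k+1)$ and reward $0$ otherwise. For total variation with $\omega<1$, the profile $(k,k,k)$ moves to $(k+1,k+1,k+1)$. This cycle has period $n$.

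## 6 Conclusion and Limitations

Among smooth f-divergences, symmetry is exactly what rules out chaos for two agents at every coefficient. No smooth choice does so for three agents.

Our chaotic games may have many actions and very large rewards relative to $\omega$. We do not show that their chaotic sets attract a positive measure of initial policies. Theorem 4.2 assumes exact action values and a fixed coefficient, and we do not claim it for Markov games with several states.

## Appendix A. Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

In a pairwise game, the terms of $r$ that do not involve agent $i$ add a constant to $Q_i^\rho$. This constant does not affect (1), and **we omit these terms from $Q_i^\rho$ in the definition of $\mathcal V$**. For $N=2$ there are none.

The pair $i<j$ then contributes $\mathbb E_{\pi^i\otimes\rho^j}r_{ij}+\mathbb E_{\rho^i\otimes\pi^j}r_{ij}$ to $\mathcal V$. This is symmetric in $(\pi,\rho)$, and so is the penalty. Hence the bounded function $e(\pi)=\max\mathcal V(\cdot,\pi)$ satisfies

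$$e(T\pi)\ge\mathcal V(\pi,T\pi)=\mathcal V(T\pi,\pi)=e(\pi).$$

This proves the lemma.

*Part 1.* Under an invariant measure, $e\circ T=e$ almost everywhere. So almost every $\pi$ maximizes $\mathcal V(\cdot,T\pi)$, and the tie rule gives $T^2\pi\ge\pi$ lexicographically. The first coordinates of $T^2\pi$ and $\pi$ have equal means, so they agree almost everywhere. Repeat this for each later coordinate. The statement on cycles follows from the uniform measure on a cycle. The statement on entropy follows from the variational principle.

*Part 2.* Let $x_t=\pi^i_t(a)$, and let $\Delta$ be the range of $r$. If $a$ loses probability, some other action gains it. Moving mass back cannot improve (1), so $f'(x_{t+1}/x_t)\ge f'(1)-\Delta/\omega$. Since $f'(0)=-\infty$, we get $x_{t+1}\ge cx_t$ for a constant $c\in(0,1]$.

Compare the maximizer $\pi_{t+1}$ with $(\pi_{t+1}+\pi_{t-1})/2$. For $x_t>0$, concavity gives

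$$e(\pi_t)-e(\pi_{t-1})\ge\omega x_t\Big[f(u)+f(v)-2f\Big(\frac{u+v}2\Big)\Big],\qquad u=\frac{x_{t+1}}{x_t},\quad v=\frac{x_{t-1}}{x_t}.$$

The left side tends to zero. Fix $\eta>0$. By strict convexity, for all large $t$,

$$x_t\ge\eta\ \Longrightarrow\ |x_{t+1}-x_{t-1}|<\eta.$$

Suppose instead that $x_t<\eta$. Then $x_{t-1}<\eta/c$. Either $x_{t+1}<\eta$, or the implication at time $t+1$ gives $x_{t+2}<2\eta$ and hence $x_{t+1}<2\eta/c$. In all cases $|x_{t+1}-x_{t-1}|<2\eta/c$.

*Part 3.* Total variation is the least probability of disagreement under a coupling. So the maximizers in (1) are obtained by distributing the mass of each action $a$ over $\arg\max_b\{Q_i(b)-\omega\mathbf 1[b\ne a]\}$. The tie rule sends all of this mass to the first such $b$. Every later probability is therefore a sum of a subset of the agent's initial probabilities. The orbit is finite, so it enters a cycle, and part 1 applies. ∎

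### A.2 Proof of Proposition 4.3

*Step 0: horseshoes persist.* Let $F^\epsilon\to F$ in $C^1$ on compact sets, with all systems $n$-periodic. Let $D_z$ be the linearization at a member $z$ of a horseshoe. The map

$$\zeta\mapsto\zeta-D_z^{-1}F^\epsilon(z+\zeta)$$

is a contraction of the closed $\varrho$-ball of $\ell^\infty$ if first $\varrho$ and then $\epsilon$ are small, uniformly in $z$. So exactly one perturbed solution lies within $\varrho$ of $z$, and these solutions form a regular family. Uniqueness gives the shift property. Together with compactness in the product topology, it also gives continuity in $s$. Separation survives if $\varrho<\eta/3$.

*Step 1: reduction to nonlinear nodes and symmetric $W$.* Put $m_j=\epsilon^\ell$ for nodes in the $\ell$-th block. When $j$ lies in an earlier block than $k$, replace the zero entry $W_{jk}$ by $(m_k/m_j)W_{kj}$. The resulting matrix $W^\epsilon$ tends to $W$, and $m_jW^\epsilon_{jk}$ is symmetric.

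Next let $\Lambda$ be large.

- For a linear node, put $\hat z=\Lambda a_t+z$ and $\kappa_j=\Lambda$. Replace $\mathcal L$ by $\Lambda[f'(\hat z'/\hat z)-f'(a_{t+1}/a_t)]$.
- For a free node, put $\hat z=\Lambda+z$ and $\kappa_j=1$. Replace $\mathcal L$ by $f'(\hat z'/\hat z)$.
- For a nonlinear node, put $\hat z=z$ and $\kappa_j=1$.

The replacements converge to $\mathcal L$ in $C^1$ on compact sets, so the horseshoe persists for small $\epsilon$ and large $\Lambda$. In the variables $m_j\kappa_j\hat z_j$, renamed $z_j$, the system is

$$f'(z_j'/z_j)=\tilde c_j(t)+(\tilde Wz)_j,\qquad \tilde W_{jk}=\frac{m_jW^\epsilon_{jk}}{m_j\kappa_j\,m_k\kappa_k}.\tag{4}$$

Here $\tilde W$ is symmetric and $\tilde c$ has period two.

*Step 2: the game.* Give each agent two actions $+$ and $-$, and one further action for each node. For a policy $x$, write $y=x_+-x_-$ and $x_j=\delta z_j$. Let

$$\Phi(x)=-\frac b4y^2+\sum_j\gamma_j(y)x_j+\frac1{2\delta}\sum_{j,k}M_{jk}(y)x_jx_k.$$

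The functions $\gamma_j$ and the symmetric matrix $M$ are affine in $y$, and $M$ is constant if $N=2$. Thus $\deg\Phi\le N$.

Homogenize $\Phi$ to degree $N$ using $\sum_ax_a$. Let $r$ be the permutation-invariant reward with $\mathbb E_{x^{\otimes N}}r=N\Phi(x)$. If all agents play $x$, the action values are, up to a common constant,

$$Q(\pm)=\mp by/2+O(\delta),\qquad Q(j)=\gamma_j(y)+(M(y)z)_j.$$

The error is $O(\delta)$ in $C^1$ on compact sets of $(y,z)$. We construct orbits on which all agents use the same policy.

*Step 3: the main actions.* Put

$$\Gamma(y,y')=f'\Big(\frac{1+y'}{1+y}\Big)-f'\Big(\frac{1-y'}{1-y}\Big),\qquad b(\bar y)=-\frac{\Gamma(\bar y,-\bar y)}{\bar y}\quad(0<\bar y<1).$$

Suppose first that $b(\cdot)$ is not constant. For positive policies, (1) is equivalent to $f'(x_a'/x_a)=Q(a)-\nu_t$ for a multiplier $\nu_t$. We treat this as a system in $(y,\nu,z)$.

At $\delta=0$, the equations for $\pm$ reduce to $\Gamma(y,y')=-by$ and a formula for $\nu_t$. With $b=b(\bar y)$, they have the solution $y_t=(-1)^t\bar y$, with constant $\nu$. Differentiating the identity that defines $b(\bar y)$ gives the slope at each step:

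$$\frac{dy'}{dy}=-1+\frac{\bar y}{\partial_2\Gamma(\bar y,-\bar y)}\,\frac{db}{d\bar y}.$$

This slope is continuous in $\bar y$, tends to $-1$ as $\bar y\to0$, and is not identically $-1$. Choose $\bar y$ where it differs from $\pm1$. Then the two-periodic solution is regular.

Choose $\gamma$ and $M$ so that $\gamma(y_t)-\nu=\tilde c(t)$ and $M(y_t)=\tilde W$ at both parities. At $\delta=0$ the full system is triangular, and its second block is (4). So it has a horseshoe, which persists for small $\delta>0$.

Suppose next that $b(\cdot)$ is constant. Then $f'$ is bounded. Take $b>f'(\infty)-f'(0)$ in $\Phi$. At time $t$, place all the mass $1-\delta\sum_jz_j$ on the main action of sign $(-1)^t$. Define $\nu_t$ as the value of the empty main action minus $f'(\infty)$.

For small $\delta$, the occupied main action has $Q-\nu_t<f'(0)$. These are the optimality conditions for emptying it and filling the other. The maximizer is unique, since the objective is strictly concave in all coordinates but one. Choose $\gamma$ and $M$ as before, with $\bar y=1$ and $\nu=b/2-f'(\infty)$. The remaining optimality conditions are an $O(\delta)$ perturbation of (4), so the horseshoe again persists.

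*Step 4: chaos.* We now have orbits $\pi^s(t)$ of $T$. Their union is compact and invariant. The graph of $T$ over this union is compact, so $T$ is continuous there.

By separation, $\pi^s(0)$ determines $(s_0,s_1,\dots)$. This gives a continuous factor map from $T^n$ on $\{\pi^s(0)\}$ onto the one-sided two-shift. The entropy of $T$ is therefore at least $(\log2)/n$. Periodic sequences $s$ give periodic orbits of unbounded least period. ∎

### A.3 Proof of Lemma 4.4

Write $E=C_0-C_1$. For a single node with $\rho=a_1/a_0$,

$$(H_0,H_1,E)=H_0\,(1,\ \rho\sigma,\ \rho-\sigma),\qquad\sigma=\frac{f''(1/\rho)}{\rho^2f''(\rho)}>0.$$

If $\sigma=\rho$ for all $\rho$, then $f(\rho)$ and $\rho f(1/\rho)$ have the same second derivative. Both have value and slope zero at $1$, so they coincide and $D_f$ is symmetric. Hence some node has $E\ne0$.

Scaling a profile multiplies $(H_1-H_0,E)$ by any positive number, and exchanging $a_0$ with $a_1$ negates it. So the finite sums of these vectors form a linear subspace of $\mathbb R^2$. If it contains $(0,1)$, then (3) holds for the corresponding nodes.

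Otherwise there is a constant $\kappa\ne0$ such that every node satisfies $E=\kappa(H_1-H_0)$. This says

$$\sigma(1+\kappa\rho)=\rho+\kappa\qquad\text{for all }\rho>0.$$

Taking $\rho$ small forces $\kappa>0$. Then $H_1/H_0=\rho\sigma\to\infty$ as $\rho\to\infty$. For large $\rho$ we get $\kappa^2(H_0+H_1)^2>4H_0H_1$ and $H_0\ne H_1$. This gives (3) for a single node. ∎

### A.4 Proof of Proposition 4.5

*Step 1: combining nodes.* Let $B$ be symmetric, and consider

$$\sum_\ell w_\ell\,\mathcal L_{\ell,t}(z_\ell,z_\ell')=B\xi,\qquad z_\ell=o_\ell+\langle w_\ell,\xi\rangle,\tag{5}$$

with constants $o_\ell$ and vectors $w_\ell$. Using free nodes $y_\ell$ and $\xi$, this is the one-block circuit

$$\mathcal L_{\ell,t}=y_\ell,\qquad0=z_\ell-o_\ell-\langle w_\ell,\xi\rangle,\qquad0=B\xi-\sum_\ell w_\ell y_\ell.$$

The three equations belong to $z_\ell$, $y_\ell$ and $\xi$ respectively, so the matrix is symmetric. Eliminating $z_\ell$ and $y_\ell$ shows that regular solutions of (5) give regular solutions of the circuit.

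*Step 2: a linear oscillator.* Take $\xi\in\mathbb R^3$ and

$$B=\begin{pmatrix}b&\beta&\kappa\\ \beta&b&\kappa\\ \kappa&\kappa&-1\end{pmatrix}.$$

Attach the nodes of Lemma 4.4 to $\xi_1$, their one-step time shifts to $\xi_2$, and the linear node $z'-z$ to $\xi_3$.

If $N\ge3$, instead attach $z'-z$ to all three coordinates, and add $(-1)^t/2$ to $B_{11}$ and $-(-1)^t/2$ to $B_{22}$. This gives equations of the same form with $H_0=H_1=1$ and $E=C_0-C_1=1$, so (3) holds again.

Let $X=(\xi_1,\xi_2,\xi_3)$ at even times and $X=(\xi_2,\xi_1,\xi_3)$ at odd times. With $m=b+(C_0+C_1)/2$, the system is $X'=KX$, where

$$K=\begin{pmatrix}\beta/H_1&(m-E/2)/H_1&\kappa/H_1\\(m+E/2)/H_0&\beta/H_0&\kappa/H_0\\ \kappa&\kappa&0\end{pmatrix}.$$

Put $S=H_0+H_1$, $P=H_0H_1$, $\theta=2\pi/n$ and $\lambda=e^{i\theta}$. The upper left $2\times2$ block has eigenvalues $\lambda,\bar\lambda$ when

$$\beta=\frac{2P\cos\theta}S,\qquad m^2=\beta^2+\frac{E^2}4-P.$$

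At $\theta=0$, the last expression equals $[E^2S^2-4P(H_0-H_1)^2]/(4S^2)$, which is positive by (3). So there is a solution with $m>0$ for every large even $n\ge6$.

At this solution, $(\beta,m)\mapsto(\text{trace},\det)$ is locally invertible. By the implicit function theorem, we can take $\kappa\ne0$ small and retune $(\beta,m)$ so that $K$ has eigenvalues $\lambda,\bar\lambda,\lambda_3$ with $|\lambda_3|<1$.

Let $\mathbf r$ and $\mathbf l$ be right and left eigenvectors for $\lambda$, with $\mathbf l\cdot\mathbf r=1$. Neither is a multiple of a real vector. The last row of $K$ gives $r_3=\kappa\bar\lambda(r_1+r_2)$. Hence $r_1+r_2\ne0$, and we normalize it to $1$.

Put $g=(1/H_1,1/H_0,0)$ and $p=\mathbf l\cdot g$. The last column gives $l_3=\kappa\bar\lambda p$, so likewise $p\ne0$. For real $w=(\alpha,\alpha,\tilde\alpha)$, we obtain

$$w\cdot\mathbf r=\tau,\qquad\mathbf l\cdot(\alpha g+\tilde\alpha e_3)=p\tau,\qquad\text{where }\tau=\alpha+\tilde\alpha\kappa\bar\lambda.\tag{6}$$

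Every $\tau\in\mathbb C$ occurs.

*Step 3: weak nonlinear nodes.* Define

$$L_t(A)=1+\operatorname{Re}(A\lambda^t),\qquad\Psi(A)=\sum_{t=0}^{n-1}\lambda^{-t}f'\Big(\frac{L_{t+1}(A)}{L_t(A)}\Big)$$

on the regular $n$-gon $\Pi=\{A\in\mathbb C:L_t(A)>0\text{ for all }t\}$.

Add finitely many nonlinear nodes $z_\ell=h\mu_\ell(1+\langle w_\ell,\xi\rangle)$ to (5). Here $h,\mu_\ell>0$, and $w_\ell$ corresponds by (6) to some $\tau_\ell\in\Pi\setminus\{0\}$. The system becomes

$$X'=KX-h\sum_\ell\mu_\ell(\alpha_\ell g+\tilde\alpha_\ell e_3)\,f'\Big(\frac{1+w_\ell\cdot X'}{1+w_\ell\cdot X}\Big).$$

For small $h$, this determines $X'$ as a $C^2$ function of $(X,h)$ near the orbit $\operatorname{Re}(\lambda^t\mathbf r)$.

Write $X=\operatorname{Re}(A\mathbf r)+Y$, where $A=2\,\mathbf l\cdot X$ and $Y$ lies on the third eigenline. By (6), the $n$-step map near $(A,Y)=(1,0)$ is

$$(A,Y)\mapsto\big(A+hU(A,Y)+o(h),\ \lambda_3^nY+O(h)\big)$$

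in $C^1$, where

$$U(A,0)=-2p\bar\lambda\sum_\ell\mu_\ell\tau_\ell\Psi(\tau_\ell A).$$

Suppose that $U(1,0)=0$, and that the real $2\times2$ matrix $D_AU(1,0)$ has eigenvalues $\upsilon_1,\upsilon_2$ off the imaginary axis. Divide the first fixed-point equation by $h$. The implicit function theorem then gives a fixed point that tends to $(1,0)$ as $h\to0$. Its multipliers are $1+h\upsilon_j+o(h)$ and $\lambda_3^n+o(1)$, so it is hyperbolic. We obtain a regular $n$-periodic solution with

$$\xi_1(t)+\xi_2(t)=\cos\theta t+o(1).\tag{7}$$

*Step 4: choosing the nonlinear nodes.* Since $\Psi(\lambda A)=\lambda\Psi(A)$, replacing $\tau_\ell$ by $\lambda^k\tau_\ell$ multiplies its term in $U(A,0)$ by $\lambda^{2k}$. Nonnegative combinations of these numbers fill $\mathbb C$. Thus, with $G(A)=\Psi(A)/A$, we can realize

$$U(A,0)=A\sum_\ell\gamma_\ell G(\tau_\ell A)$$

for arbitrary complex $\gamma_\ell$.

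Define real-linear maps of $\mathbb C$ by $J_\tau\zeta=DG(\tau)[\tau\zeta]$. We need $\sum\gamma_\ell G(\tau_\ell)=0$, and we need $\sum\gamma_\ell J_{\tau_\ell}$ to have no eigenvalue on the imaginary axis.

We claim that the $J_\tau$ have no common kernel vector $\zeta\ne0$. If they had one, $G$ would be constant on every arc $u\mapsto Ae^{u\zeta}$ in $\Pi\setminus\{0\}$. There are two cases.

- **$f'$ is unbounded.** Choose $A^*$ in the interior of the edge $L_0=0$ with $\operatorname{Re}(A^*\zeta)\ne0$. The arc through $A^*$ crosses this edge. As we approach $A^*$ along it, all terms of $\Psi$ stay bounded except possibly $\lambda f'(L_0/L_{-1})$ and $f'(L_1/L_0)$, and at least one of these diverges. They cannot cancel, because $\lambda\notin\mathbb R$. So $G$ is unbounded on the arc, a contradiction.

- **$f'$ is bounded.** Let $A^*$ be the vertex $L_0=L_1=0$, and put $d=(\operatorname{Re}(A^*\zeta),\operatorname{Re}(A^*\zeta\lambda))\ne0$. Choose a positive vector $x=(x_0,x_1)$ not parallel to $d$, and let $A_\epsilon$ have $(L_0,L_1)=\epsilon x$. For small fixed $u$, as $\epsilon\to0$,
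$$A^*G(A_\epsilon e^{\epsilon u\zeta})\to\text{const}+f'\Big(\frac{x_1+ud_1}{x_0+ud_0}\Big).$$
The limit depends on $u$, again a contradiction.

So either some $J_\tau$ is invertible, or two of them have rank one and different kernels. In the second case, complex multiples of the two have images $\mathbb R$ and $i\mathbb R$, and their sum is invertible. Either way, some combination $\zeta\mapsto c_1\zeta+c_2\bar\zeta$ is invertible.

If its determinant $|c_1|^2-|c_2|^2$ is negative, its eigenvalues are real and nonzero. If the determinant is positive, multiply the combination by $\bar c_1$ to make the trace positive. In both cases the eigenvalue condition holds.

Finally, $\Psi(0)=0$, and $D\Psi(0)$ is multiplication by $n(\lambda-1)/2$. Hence $G(\tau)\to n(\lambda-1)/2\ne0$ and $J_\tau\to0$ as $\tau\to0$. One more term with small $\tau$ therefore cancels $\sum\gamma_\ell G(\tau_\ell)$ and preserves the eigenvalue condition. This establishes (7).

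*Step 5: all signals.* Let $\mathcal S$ be the set of $n$-signals. It contains the constants. It is a vector space, because circuits can be placed side by side. It is shift invariant, because a time-shifted circuit is a circuit. So its complexification is spanned by some of the characters $\chi_k(t)=\lambda^{kt}$. By (7), these include $\chi_1$.

If $L\in\mathcal S$ is positive, append a block with a nonlinear node $z$ and a free node $y$:

$$f'(z'/z)=y,\qquad0=z-L.$$

This block is symmetric and its solution is regular. So $\mathcal S$ contains the sequence $\phi(L)_t=f'(L_{t+1}/L_t)$. Differentiating twice at $L=1$ shows that the complexification contains

$$D^2\phi(1)[\chi_1,\chi_k]=(\lambda-1)(\lambda^k-1)\Big[f'''(1)-\frac1{\lambda-1}-\frac1{\lambda^k-1}\Big]\chi_{k+1}$$

whenever it contains $\chi_k$. The bracket has imaginary part $\frac12[\cot(\pi/n)+\cot(k\pi/n)]$, which is nonzero for $1\le k\le n-2$. By induction, all characters belong to the complexification. ∎

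### A.5 Proof of Lemma 4.6

Put $k(\rho)=f'(1/\rho)$. Then $k$ is $C^2$, $k'<0$, $k(1)=0$ and $k'(1)=-1$.

**Case 1: $k$ is not affine.** Use one node with $W=-1$:

$$k(z/z')+z=c(t).$$

Any step $z\to z'$ between positive numbers is realized by some value of $c(t)$. Near that step, the equation determines $z'$ as a $C^2$ function of $z$. This function has nonzero derivative exactly when $k'(z/z')+z'\ne0$, and we then call the step *invertible*. The step $Z\to Z$ has derivative $1-Z$.

Choose a nondegenerate compact interval $I\subset(0,\infty)$ on which $k''\ne0$. For $\rho_1,\rho_2\in I$, put

$$y^*=-k'(\rho_1),\qquad z^*=\rho_1y^*,\qquad z^\circ=\rho_2z^*.$$

The function $z\mapsto k(z/y^*)+z$ has a nondegenerate critical point at $z^*$.

Fix $\Lambda$ so large that $Z=\Lambda y^*$ and $\Lambda z^\circ$ exceed $3$ for all these choices. Since $k'$ is injective on $I$, the step $y^*\to Z$ is invertible for all but at most one $\rho_1$. Fix such a $\rho_1$. The steps $\Lambda z^\circ\to z^\circ\to z^*$ are invertible for all but at most two $\rho_2$. Fix such a $\rho_2$.

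Join $Z$ to $\Lambda z^\circ$ by steps in $(3,\infty)$ whose ratios are so close to $1$ that $|k'|<2$. These steps are invertible too. We now have invertible paths from $Z$ to $z^*$ and from $y^*$ to $Z$.

The local inverse $\varphi$ of the step $Z\to Z$ contracts a closed interval $O$ centered at $Z$ by a factor at most $1/2$. Choose $z^{(0)}<z^*<z^{(1)}$ at which $k(z/y^*)+z$ has equal values and nonzero derivatives. Take them so close to $z^*$ that their pullbacks along the first path lie in the interior of $O$. A single forcing value then sends both $z^{(0)}$ and $z^{(1)}$ to $y^*$ by invertible steps.

Going backward from $Z$ through $y^*$ and $z^{(j)}$ gives two $C^1$ branches $\psi_0,\psi_1$ for the same forcing sequence. They map a small closed neighborhood of $Z$ onto disjoint subsets of $O$. For large $m$, the maps $\psi_j\circ\varphi^m:O\to O$ have disjoint images and nonzero derivatives of modulus at most $1/2$.

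Repeat the corresponding forcing periodically. Each $s\in\{0,1\}^{\mathbb Z}$ selects one branch per period and so determines a unique solution $z^s$. The scalar linearization expands by at least $2$ in each period, so the family is regular. It is a horseshoe.

**Case 2: $k$ is affine.** Then $f'(x)=1-1/x$, which is reverse KL. Use two nodes, with all entries of $W$ equal to $-1$. Substitute $z_j=\epsilon^{p_j(t)}/u_j$. With $\bar\jmath$ denoting the other node, the equations become

$$u_j'=\gamma_j(t)u_j+\epsilon^{p_j'}+\epsilon^{p_j'-p_j+p_{\bar\jmath}}\,\frac{u_j}{u_{\bar\jmath}}.$$

The real numbers $\gamma_j(t)$ can be set freely through the forcing. Take them equal to $1$ unless stated otherwise. As $\epsilon\to0$, the following schedules converge in $C^1$, on compact subsets of $(0,\infty)^2$, to the listed operations. Each operation leaves $u_{\bar\jmath}$ unchanged.

| Exponents $(p_j,p_{\bar\jmath})$ | Coefficient | Limit |
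|---|---|---|
| $(3,3)\to(3,3)$ | $\gamma_j=\gamma$ | $u_j\leftarrow\gamma u_j$ |
| $(3,3)\to(2,3)\to(0,2)\to(3,3)$ | $\gamma_j=\gamma$ in step two | $u_j\leftarrow\gamma u_j+1$ |
| $(3,3)\to(4,1)\to(3,3)$ | $\gamma_j=0$ in step two | $u_j\leftarrow u_j/u_{\bar\jmath}$ |

Run the following program periodically:

$$u_2\leftarrow1;\quad u_2\leftarrow\frac{u_2}{u_1};\quad u_1\leftarrow1-u_1;\quad u_2\leftarrow\frac{u_2}{u_1};\quad u_1\leftarrow1;\quad u_1\leftarrow\frac{u_1}{u_2};\quad u_1\leftarrow5u_1.$$

It forgets the initial $u_2$ and sends $u_1$ to $5u_1(1-u_1)$. The points that remain in $[0,1]$ under this logistic map are coded by all itineraries in $\{L,R\}$, and the derivative there has modulus at least $\sqrt5$.

Itineraries built from the words $LR$ and $RR$ give a compact set of orbits that avoid $0$ and $1$. Along them, all intermediate values of the program stay in a compact subset of $(0,\infty)^2$. Over each run, the linearization expands $u_1$ and resets $u_2$, so the family is regular. The limit system thus has a horseshoe. By Step 0 of Appendix A.2, it persists for small $\epsilon>0$. ∎
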